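# Exact Limits of Element-Wise Sketching for Nonparametric Additive Models

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Core-NAM (Li, Zhang, and Meng 2024) fits a spline additive model from the $r$ largest elements in each of the $d$ columns of the design matrix. Its guarantees leave open how much better this budget of $s=rd$ elements could be spent. We determine the exact asymptotic answer for a fixed number $p$ of independent uniform covariates, Gaussian noise, and $q\to\infty$ cyclic B-splines of odd degree per covariate, with $r$ at least a power of $q$. The target is the additive part of a spline function that may contain small interactions of order at most $t$. We allow every estimator based on a response-independent sketch with $s$ nonzero elements and $d^{1+o(1)}$ columns. Let the sample size be $n=sq^{\kappa+o(1)}$ with noninteger $\kappa>0$, and put $h=\min\{p,\lceil\kappa\rceil\}$. Then the worst-case risk of unpenalized Core-NAM can be reduced by exactly the factor
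$$G(h,t)=\min_{\deg R<t,\ R(1)=1}\ \max_{k=1,\dots,h}kR(k)^2,$$
which lies within one of $h/(2t-1)^2$. The factor equals $h$ under exact additivity. Under pairwise interactions, Core-NAM is asymptotically minimax if and only if $h\le5$. Under interactions of every order, it is always asymptotically minimax.

**KEYWORDS**
Chebyshev polynomial; Core-elements; Minimax lower bound; Regression spline; Subset selection

## 1. Introduction

Nonparametric additive models describe a response through one smooth function of each covariate. When they are fitted by regression splines, the design matrix is tall and sparse. Li, Zhang, and Meng (2024) exploited this structure in Core-NAM, which replaces one factor in the normal equations by a matrix retaining only the largest elements of each column. The method builds on core-elements for linear regression (Li, Yu, Li, and Meng 2024) and has since been adapted to matrix factorization (Xue et al. 2025).

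In these works, the selection rule is motivated by an upper bound on the error. Such a bound does not tell us whether other elements, other weights, or another estimator would do better. The neighboring literature does not settle the question either. The sketching lower bound of Pilanci and Wainwright (2016) requires the expected projection onto the sketch to have small norm, which excludes deterministic selection; see also Raskutti and Mahoney (2016). Optimality results for subdata, including Wang, Yang, and Stufken (2019) for linear models and Zhang et al. (2023) for additive models, concern the selection of whole rows.

There is a simple reason to expect an improvement. An observation selected by Core-NAM has one covariate near a given knot. If instead $k$ covariates are near prescribed knots, a single column sum measures $k$ components at once. However, that sum also picks up interactions among the $k$ covariates, and replication does not average them out. The attainable improvement should therefore depend both on the sample size and on how far additivity is trusted.

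**Major contributions.** We resolve this tradeoff for uniform covariates and cyclic splines, under the asymptotic conditions of Section 4. *First, we prove a lower bound with the exact constant.* It covers all response-independent sketches with nearly linearly many columns, whatever their weights, signs, overlaps, or conditioning. *Second, we construct a method that attains the bound.* It uses a slowly growing multiple of $d$ columns and removes interactions by extrapolating in $k$. *Third, we compute the asymptotic risk of unpenalized Core-NAM and characterize when it is minimax.* Under exact additivity, we also show that changing only the selected elements can reduce its risk by a factor that grows without bound in $p$, provided the sample is large enough.

Section 2 sets up the problem, Section 3 gives the constructions, and Section 4 states the results. Section 5 works through examples, and Section 6 discusses the scope. All proofs are in the Appendix.

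## 2. Background

We write $[p]=\{1,\dots,p\}$ and $\mathbb Z_q$ for the integers modulo $q$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the $L^2$ norm of a function. For matrices and operators, $\|\cdot\|_2$, $\|\cdot\|_F$, and $(\cdot)^+$ denote the spectral norm, Frobenius norm, and Moore–Penrose inverse. Limits are taken as $q\to\infty$, and $C$ denotes constants depending only on the fixed model parameters.

### 2.1. Additive Model with Omitted Interactions

Fix $p\ge2$, $t\in[p]$, and $\sigma>0$. We observe
$$y_i=f(\boldsymbol x_i)+\varepsilon_i,\qquad i\in[n],$$
where the $\boldsymbol x_i$ are uniform on $(\mathbb R/\mathbb Z)^p$, the $\varepsilon_i$ are $N(0,\sigma^2)$, and all are independent.

Let $B$ be the centered cardinal B-spline of a fixed odd degree $\nu$. For $a\in\mathbb Z_q$, let $B_a$ be the 1-periodization of $B(qx-a)$. These functions are nonnegative, sum to one, and each has integral $1/q$. Let $\mathcal M_t$ be the span of the products
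$$\prod_{j\in J}B_{a_j}(x_j),\qquad J\subseteq[p],\quad 1\le|J|\le t,\quad \boldsymbol a\in\mathbb Z_q^J. \tag{1}$$
Thus $\mathcal M_1$ is the additive spline model. Its design matrix $\mathbf X$ has $d=pq$ columns, with entries $B_a(x_{ij})$.

Write $f=\sum_Jf_J$ for the ANOVA decomposition, in which $f_J$ depends on the coordinates in $J$ and integrates to zero in each of them. The target is
$$\Pi f=f_\emptyset+\sum_jf_{\{j\}},$$
the orthogonal projection of $f\in\mathcal M_t$ onto $\mathcal M_1$. The parameter space is
$$\mathcal F_t=\{f\in\mathcal M_t:\ \|f\|_\infty\le1,\ \|f-\Pi f\|_\infty\le\tau\}.$$

The spline degree enters our results through one constant. Put $\widehat B(\xi)=\{\sin(\xi/2)/(\xi/2)\}^{\nu+1}$ and $\chi(\theta)=\sum_{l\in\mathbb Z}\widehat B(\theta+2\pi l)$, and define
$$\omega=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\sum_l\widehat B(\theta+2\pi l)^2}{\chi(\theta)^2}\,d\theta .$$
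It equals $2/3$ for linear splines and about $0.874$ for cubic splines.

### 2.2. Core-Elements and General Sketches

Core-NAM forms $\mathbf X^*$ by keeping the $r$ largest elements of each column of $\mathbf X$. Without a penalty, its coefficient estimate is
$$\widetilde{\boldsymbol\beta}=(\mathbf X^{*\top}\mathbf X)^+\mathbf X^{*\top}\boldsymbol y. \tag{2}$$

More generally, an *$(m,s)$-sketch* is a real $n\times m$ matrix $\mathbf Z$ with at most $s=rd$ nonzero elements, chosen using the covariates and independent randomness. An associated estimator $\widehat f$ is any function of the covariates, that randomness, and $\mathbf Z^\top\boldsymbol y$. We study
$$\mathcal R_t(m,s)=\inf_{\mathbf Z,\widehat f}\ \sup_{f\in\mathcal F_t}\mathbb E\|\widehat f-\Pi f\|^2 .$$
For $m\ge d$, this class contains (2) and all its penalized versions whose smoothing parameters are chosen from the covariates and $\mathbf X^{*\top}\boldsymbol y$.

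## 3. Method

Both constructions below select observations with up to $h\le p$ covariates near prescribed knots. Section 4 specifies $h$ in terms of the sample size.

**Selection by weighing.** Let $\mathbf W\in\{0,1\}^{p\times p}$ be invertible, with unit diagonal and row sums at most $h$. Put $A_j=\{j':W_{jj'}=1\}$. In column $(j,a)$ of $\mathbf X$, keep the $r$ elements whose rows have the smallest values of
$$\max_{j'\in A_j}\operatorname{dist}(x_{ij'},a/q).$$
Apply (2), and call the fitted function $\widetilde f_{\mathbf W}$. Core-NAM is the case $\mathbf W=\mathbf I$. Other choices measure several components together, as in the weighing designs of Hotelling (1944).

**Removing interactions.** Average the responses over observations in which covariate $j$ and $k-1$ others, chosen at random, are aligned with knots. An interaction $f_J$ with $j\in J$ enters this average with weight
$$\binom{k-1}{|J|-1}\Big/\binom{p-1}{|J|-1}. \tag{3}$$
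This is a polynomial in $k$ of degree less than $t$, and it vanishes at $k=1$ unless $J=\{j\}$. We can therefore measure at large $k$, where each observation serves many components, and extrapolate to $k=1$.

Define
$$G=G(h,t)=\min_{\deg R<t,\ R(1)=1}\ \max_{k\in[h]}kR(k)^2, \tag{4}$$
where $R$ ranges over real polynomials. On the vectors $(R(k))_{k\in[h]}$ with norm $\max_k\sqrt k\,|R(k)|$, evaluation at $1$ has norm $G^{-1/2}$. The Hahn–Banach theorem therefore gives weights $\gamma_1,\dots,\gamma_h$ such that
$$\sum_k\gamma_kR(k)=R(1)\quad\text{whenever }\deg R<t,\qquad \sum_k\frac{|\gamma_k|}{\sqrt k}=G^{-1/2}. \tag{5}$$
This is the classical duality behind optimal extrapolation designs (Elfving 1952; Hoel and Levine 1964). Cortez, Eichhorn, and Yu (2022) used a related polynomial extrapolation for low-order interference in experiments.

Let $V_a$ be the window of length $1/(q\log q)$ centered at $a/q$. Let $L_a$ be the spline whose average over $V_b$ is one for $b=a$ and zero otherwise. For an array $\boldsymbol v=(v_{jb})$, put $g_j=\sum_bv_{jb}L_b$ and
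$$(\mathcal T\boldsymbol v)(\boldsymbol x)=\int g_1+\sum_j\Big\{g_j(x_j)-\int g_j\Big\}.$$

**Algorithm 1** Aligned selection with extrapolation

1. **Input:** the data, $r$, $h$, $t$, and an integer $K\ge4$. Set $\eta=K^{-1/2}$ and $n_k=(1-\eta)r\sqrt{Gk}\,|\gamma_k|$.
2. Partition $\mathbb Z_q$ into groups of sizes between $K$ and $2K$. Form $2^p$ disjoint batches of $\lfloor n/2^p\rfloor$ rows: a pilot batch and one batch for each nonempty $A\subseteq[p]$.
3. For each $(j,b)$, select the first $r_0=\lfloor\eta r\rfloor$ pilot rows with $x_{ij}\in V_b$. Let $\widehat v_{jb}$ be their mean response, and set $\widehat f_0=\mathcal T\widehat{\boldsymbol v}$.
4. For each $A$ with $k=|A|\le h$ and $\gamma_k\ne0$, each group $I$, and each $\boldsymbol a\in I^A$, select the first
$$\Big\lfloor n_k\Big/\Big\{\tbinom{p-1}{k-1}|I|^{k-1}\Big\}\Big\rfloor$$
rows of batch $A$ that satisfy $x_{ij}\in V_{a_j}$ for all $j\in A$.
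5. Let $u^{(k)}_{jb}$ be the mean of $y_i-\widehat f_0(\boldsymbol x_i)$ over the rows selected in Step 4 with $|A|=k$, $j\in A$, and $a_j=b$. Set $\boldsymbol u=\sum_{k:\gamma_k\ne0}\gamma_k\boldsymbol u^{(k)}$.
6. **Return** $\widehat f_K=\widehat f_0+\mathcal T(\boldsymbol u-\bar{\boldsymbol u})$, where the bar replaces entry $(j,b)$ by its average over the group containing $b$. If any selection runs out of rows, return zero.

**Sketch size.** Each selected set supplies one binary column of $\mathbf Z$, and the algorithm uses the responses only through $\mathbf Z^\top\boldsymbol y$. There are at most $d+2^p(2K)^{h-1}q$ columns. By (5), the number of nonzero elements is at most $\eta s+\sum_kpq\,n_k/k=s$.

## 4. Theoretical Results

We use the following conditions.

- **(C1)** $\tau\to0$ and $r\tau^2\ge q^{c_0}$ for a fixed $c_0>0$.
- **(C2)** $m\ge d$ and $m=d^{1+o(1)}$.
- **(C3)** $\log(n/s)/\log q\to\kappa\in(0,\infty]\setminus\{1,\dots,p-1\}$. We set $h=\min\{p,\lceil\kappa\rceil\}$.

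Condition (C1) allows interactions that are small relative to the noise but large relative to the estimation error. Condition (C2) keeps the sketched system close to the size of the original normal equations. Without it, a sketch could simply list $s$ responses. Under (C3), $h$ is the largest number of covariates that Algorithm 1 can align in sufficiently many rows.

### 4.1. The Minimax Risk

**Theorem 1.** Under (C1)–(C3),
$$\mathcal R_t(m,s)\ge\{1-o(1)\}\frac{\sigma^2\omega p}{r\,G(h,t)}.$$

The difficulty is that overlapping columns can cancel, so they cannot be analyzed one at a time. We adapt the random-subset argument of Katz and Trevisan (2000) for locally decodable codes. It yields a graph of small degree that records which parts of the model can be measured together. Applying the polynomial in (4) to neighbor counts in this graph produces the unfavorable interactions.

**Theorem 2.** Under (C1) and (C3), for every fixed $K\ge4$,
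$$\limsup_{q\to\infty}\ r\sup_{f\in\mathcal F_t}\mathbb E\|\widehat f_K-\Pi f\|^2\le(1+CK^{-1/4})\frac{\sigma^2\omega p}{G(h,t)},$$
where $C$ does not depend on $K$. Consequently, if (C2) also holds and $m/d\to\infty$, however slowly, then
$$\mathcal R_t(m,s)=\{1+o(1)\}\frac{\sigma^2\omega p}{r\,G(h,t)}.$$

**Proposition 1.** For all integers $h,t\ge1$:

(a) $G(h,t)\ge1$ and $G(h,1)=h$.

(b) $h/(2t-1)^2-1/2\le G(h,t)\le h/(2t-1)^2+1$.

(c) $G(h,t)=1$ whenever $2t-1\ge(\pi/2)\sqrt h$.

(d) $G(h,2)=1$ if and only if $h\le5$.

Thus the benefit of alignment decays quadratically in the interaction order. It disappears when $t$ reaches the order $\sqrt h$.

### 4.2. Optimality of Core-NAM

**Theorem 3.** Assume (C1) and (C3), and fix $\mathbf W$ as in Section 3. There is an event $\mathcal E$, determined by the covariates, with $\mathbb P(\mathcal E^c)=o(1/r)$ and
$$\mathbb E\|\widetilde f_{\mathbf W}1_{\mathcal E}-\Pi f\|^2=\{1+o(1)\}\frac{\sigma^2\omega\|\mathbf W^{-1}\|_F^2}{r}$$
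uniformly over $\mathcal F_1$. For $\mathbf W=\mathbf I$, the same holds uniformly over $\mathcal F_p$.

The event $\mathcal E$ excludes rare designs on which (2) may be nearly singular. All our statements about the risk of Core-NAM refer to this safeguarded fit. Its leading risk, $\sigma^2\omega p/r$, does not depend on $n$. Comparing it with Theorems 1 and 2 gives the following.

**Corollary 1.** Under (C1)–(C3) with $m/d\to\infty$, the ratio of the maximum risk of Core-NAM over $\mathcal F_t$ to $\mathcal R_t(m,s)$ tends to $G(h,t)$. In particular, Core-NAM is asymptotically minimax

- for $t=1$, if and only if $h=1$;
- for $t=2$, if and only if $h\le5$;
- for $t=p$, in all cases.

Whenever $G(h,t)=1$, it is asymptotically minimax for every $m$ satisfying (C2), including $m=d$.

## 5. Examples

**Changing only the selected elements.** Let $h\ge2$ be a power of two, and suppose that $2h-1$ divides $p$. Delete the first row and column of a normalized Hadamard matrix of order $2h$, and replace $1$ and $-1$ by $0$ and $1$. The resulting S-matrix $\mathbf H$ (Harwit and Sloane 1979) has row sums $h$ and satisfies $\mathbf H\mathbf H^\top=(h/2)(\mathbf I+\mathbf 1\mathbf 1^\top)$. Hence $\|\mathbf H^{-1}\|_F^2=(2h-1)^2/h^2$.

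Since $\mathbf H$ is invertible, a row permutation gives it a unit diagonal. Let $\mathbf W$ be block diagonal with these blocks. By Theorem 3, on $\mathcal F_1$ it improves on Core-NAM by the factor
$$\frac{h^2}{2h-1}>\frac h2 .$$
It uses the same estimator and the same number of elements in every column. By Theorem 1, no sketch satisfying (C2) gains more than $h$.

**Pairwise interactions.** For $h=8$ and $t=2$, the polynomial $R(k)=(6-k)/5$ and the weights $\gamma_2=7/6$, $\gamma_8=-1/6$ certify that $G=32/25$. Protection against pairwise interactions thus reduces the possible gain from $8$ to $1.28$. The optimal method subtracts a small multiple of measurements aligned in eight covariates from measurements aligned in two.

## 6. Concluding Remarks

In the setting studied here, the polynomial problem (4) measures exactly how far Core-NAM can be improved. Large gains are available under exact additivity. With pairwise interactions, a first-order gain requires both $p\ge6$ and $\kappa>5$.

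The results concern the accuracy obtainable from a sparse sketch, and they are not lower bounds on running time. They do not cover procedures that consult the responses again. This includes the Core-GCV tuning step of Li, Zhang, and Meng (2024), which uses individual residuals. We have not treated dependent covariates, smoothness-constrained parameter spaces, or the integer values of $\kappa$ excluded in (C3). When $G>1$, we also do not know whether the exact constant is attainable with only $d$ columns.

## Appendix

### A.1. Spline Identities

For $\theta\in(2\pi/q)\mathbb Z_q$, consider the exponential splines (Schoenberg 1973)
$$E_\theta(x)=\frac1{\chi(\theta)}\sum_{a\in\mathbb Z_q}e^{\mathrm ia\theta}B_a(x)=\frac1{\chi(\theta)}\sum_{l\in\mathbb Z}\widehat B(\theta+2\pi l)e^{\mathrm i(\theta+2\pi l)qx}.$$
The second equality is Poisson summation. It shows that the $E_\theta$ are orthogonal, that $E_0=1$, and that $E_\theta(a/q)=e^{\mathrm ia\theta}$. Since $\nu$ is odd, $\widehat B\ge0$. Hence
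$$|E_\theta|\le1,\qquad \chi(\theta)\ge\chi(\theta)\|E_\theta\|\ge(2/\pi)^{\nu+1}. \tag{6}$$
The Riemann sums $\omega_q=q^{-1}\sum_{\theta\ne0}\|E_\theta\|^2$ converge to $\omega$.

**Lemma 1.** The following hold for large $q$.

(a) Every $f\in\mathcal M_1$ has a B-spline coefficient vector with $\|\boldsymbol\beta\|^2\le Cq\|f\|^2$.

(b) The splines $L_a$ exist and satisfy
$$\sum_aL_a(x)^2\le2,\qquad\sum_a\|L_a\|^2\to\omega,\qquad\Big\|\sum_av_aL_a\Big\|^2\le\frac2q\sum_av_a^2.$$

(c) There are real mean-zero splines $\psi_a$ with $\|\psi_a\|_\infty\le C$ and $\sum_a\langle\psi_a,g\rangle^2\le C\|g\|^2/q$ for all $g\in L^2$. Moreover, $\Psi_x=\sum_aB_a(x)\psi_a$ satisfies
$$\|\Psi_x\|^2\le\omega_q/q,\qquad\int\Psi_x(x)\,dx=\omega_q.$$

*Proof.* The spline $\sum_\theta c_\theta E_\theta$ has squared coefficient norm $q\sum_\theta|c_\theta|^2/\chi(\theta)^2$. Apply (6) to each component of $f$, placing the intercept in the first, to obtain (a).

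Let $\mu_\theta$ be the average of $E_\theta$ over $V_0$. Its average over $V_b$ is $e^{\mathrm ib\theta}\mu_\theta$. Since $E_\theta$ is $Cq$-Lipschitz, $\mu_\theta\to1$ uniformly. Thus $L_a=q^{-1}\sum_\theta e^{-\mathrm ia\theta}E_\theta/\mu_\theta$, and Parseval's identity gives (b).

For (c), take $\psi_a=q^{-1}\sum_{\theta\ne0}e^{\mathrm ia\theta}\overline{E_\theta}/\chi(\theta)$. Then $\Psi_x=q^{-1}\sum_{\theta\ne0}E_\theta(x)\overline{E_\theta}$. The assertions follow from (6), orthogonality, and Parseval's identity. ∎

### A.2. A Covering Lemma

**Lemma 2.** Let $H$ map subsets of $[m]$ to subsets of a finite set $\mathcal C$. Suppose that $H$ preserves inclusion and that $|H(S)|\le\Gamma|S|$ for all $S$. Let $0<\Lambda\le m$ and $N=\lceil(m/\Lambda)^p\rceil$. Then there are

- a set $\mathcal C_0\subseteq\mathcal C$ with $|\mathcal C_0|\le3p^2\Gamma\Lambda$, and
- a graph on $\mathcal C$ of maximum degree at most $p^4N^2|\mathcal C|/\Lambda$, with possibly empty cliques $Q_1,\dots,Q_m$,

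such that
$$H(S)\subseteq\mathcal C_0\cup\bigcup_{l\in S}Q_l\qquad\text{whenever }|S|\le p.$$

*Proof.* Set $T_0=\emptyset$. In round $\ell=1,\dots,p$, associate with each $c\in\mathcal C$ the family
$$\mathcal D_\ell(c)=\{S\setminus T_{\ell-1}:\ |S|\le p,\ c\in H(S)\}.$$
Call $c$ exceptional in this round if the family contains the empty set or $N$ pairwise disjoint members.

Let $T$ contain each element of $[m]$ independently with probability $\Lambda/m$. An exceptional $c$ belongs to $H(T_{\ell-1}\cup T)$ with probability at least
$$1-\{1-(\Lambda/m)^p\}^N>1/2.$$
Since $\mathbb E|H(T_{\ell-1}\cup T)|\le\Gamma(|T_{\ell-1}|+\Lambda)$, at most $2\Gamma(|T_{\ell-1}|+\Lambda)$ elements are exceptional.

For nonexceptional $c$, let $Y_\ell(c)$ be the union of a maximal disjoint subfamily of $\mathcal D_\ell(c)$. It has at most $pN$ elements and meets every member of the family. For exceptional $c$, set $Y_\ell(c)=\emptyset$. Obtain $T_\ell$ by adding to $T_{\ell-1}$ every index that lies in more than $D=pN|\mathcal C|/\Lambda$ of the sets $Y_\ell(c)$. At most $\Lambda$ indices are added, so $|T_\ell|\le\ell\Lambda$.

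Let $\mathcal C_0$ consist of $H(T_p)$ and all elements that were exceptional in some round. Then $|\mathcal C_0|\le(p^2+2p)\Gamma\Lambda$. Define
$$Q_l=\{c:\ l\in Y_\ell(c)\setminus T_\ell\text{ for some }\ell\},$$
and join distinct elements that share some $Q_l$. Each $Q_l$ has at most $pD$ elements, and each $c$ lies in at most $p^2N$ of these sets. This gives the degree bound.

Finally, suppose that $|S|\le p$ and that $c\in H(S)\setminus\mathcal C_0$ lies in no $Q_l$ with $l\in S$. In every round, $Y_\ell(c)$ contains an element of $S\setminus T_{\ell-1}$, and that element must belong to $T_\ell$. Thus $S\subseteq T_p$, so $c\in H(T_p)\subseteq\mathcal C_0$, a contradiction. ∎

### A.3. Proof of Theorem 1

**Step 1: reduction to linear estimators.** Let $\phi$ range over the products (1). Use the prior $f=\sum_\phi\beta_\phi\phi$ with independent $N(0,\varsigma^2)$ coefficients, where $\varsigma^2=q^{c_0/2}/r$. Put $\tau_0=(q^{c_0}/r)^{1/2}/(2p)$.

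We have $\|f-\Pi f\|_\infty\le2p\|f\|_\infty$. Hence, for large $q$, $\|f\|_\infty\le\tau_0$ implies $f\in\mathcal F_t$. Also $\|f\|_\infty\le2^p\max_\phi|\beta_\phi|$, there are $O(q^t)$ coefficients, and $\tau_0^2/\varsigma^2=q^{c_0/2}/(4p^2)$. Gaussian tails give
$$\mathbb E\big[\|f\|_\infty^2\,1\{\|f\|_\infty>\tau_0\}\big]=o(1/r).$$
Projecting an estimator onto the $L^2$ ball of radius $\tau_0$ does not increase its loss when $\|f\|_\infty\le\tau_0$. Otherwise the projected estimator has loss at most $4\|f\|_\infty^2$. The maximum risk of any procedure is therefore at least $\mathbb E\mathcal B-o(1/r)$, where $\mathcal B$ is the Bayes risk given the covariates and $\mathbf Z$.

By Gaussianity, the posterior mean of $\Pi f$ has the form $\sum_l(\mathbf Z^\top\boldsymbol y)_l\alpha_l$ with $\alpha_l\in\mathcal M_1$. Write it as $\sum_iy_iw_i$, where $w_i=\sum_lZ_{il}\alpha_l$. Then
$$\mathcal B=\sigma^2\sum_i\|w_i\|^2+\varsigma^2\sum_\phi\|b_\phi\|^2,\qquad b_\phi=\Pi\phi-\sum_i\phi(\boldsymbol x_i)w_i. \tag{7}$$
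Let $S_i$ be the support of row $i$ of $\mathbf Z$, so that $\sum_i|S_i|\le s$. Let $P_S$ be the orthogonal projection onto $\operatorname{span}\{\alpha_l:l\in S\}$. Then $w_i=P_{S_i}w_i$.

Take any $U_\phi\in\mathcal M_1$, and define $F_{\boldsymbol x}=\sum_\phi\phi(\boldsymbol x)U_\phi\in\mathcal M_1$. We have
$$\int F_{\boldsymbol x}(\boldsymbol x)\,d\boldsymbol x=\sum_\phi\langle\Pi\phi,U_\phi\rangle=\sum_i\langle w_i,P_{S_i}F_{\boldsymbol x_i}\rangle+\sum_\phi\langle b_\phi,U_\phi\rangle.$$
By (7) and the Cauchy–Schwarz inequality,
$$\Big\{\int F_{\boldsymbol x}(\boldsymbol x)\,d\boldsymbol x\Big\}^2\le\mathcal B\,\Big\{\sigma^{-2}\sum_i\|P_{S_i}F_{\boldsymbol x_i}\|^2+\varsigma^{-2}\sum_\phi\|U_\phi\|^2\Big\}. \tag{8}$$
This inequality is deterministic, so the $U_\phi$ may depend on the covariates and the sketch.

**Step 2: the graph.** Put $M=\lceil\log q\rceil$. Fix a partition of $\mathbb Z_q$ into arcs of between $M$ and $2M$ consecutive indices, and consider its $q$ rotations. Call $\boldsymbol x$ *interior* if, for each $j$, all indices $a$ with $B_a(x_j)>0$ lie in one arc. Under a uniformly random rotation, a given point fails to be interior with probability at most $p\nu/M$. Choose a rotation under which at most $p\nu s/M$ rows with $S_i\ne\emptyset$ fail to be interior.

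A *cell* is a pair consisting of a covariate index and an arc. Let $\mathcal C$ be the set of cells. Write $\psi_{ja}$ and $\Psi_{j,x}$ for the splines of Lemma 1(c), viewed as functions of coordinate $j$. Those with different $j$ are orthogonal.

Let $H(S)$ consist of the cells $(j,I)$ such that
$$\|P_S\psi_{ja}\|^2>\frac1{Mq}\quad\text{for some }a\in I.$$
Lemma 1(c) gives $\sum_{j,a}\|P_S\psi_{ja}\|^2\le C|S|/q$. Hence $|H(S)|\le CM|S|$, and $H$ preserves inclusion.

Apply Lemma 2 with $\Lambda=q/M^3$. It gives $|\mathcal C_0|\le Cq/M^2$ and a graph of maximum degree at most
$$\Delta=p^5M^3\lceil(mM^3/q)^p\rceil^2=q^{o(1)},$$
where we used (C2). The bound $\Delta$ does not depend on the data or the sketch.

**Step 3: the unfavorable interactions.** For $\boldsymbol a\in\mathbb Z_q^p$, let $c_j$ be the cell containing $(j,a_j)$. Let $e_{jj'}$ indicate that $c_j$ and $c_{j'}$ are adjacent. With $R$ a fixed minimizer in (4), define
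$$k_j=1+\sum_{j'\ne j}e_{jj'},\qquad\rho_j(\boldsymbol a)=1\{c_j\notin\mathcal C_0\}R(k_j),$$
$$F_{\boldsymbol x}=\sum_{\boldsymbol a\in\mathbb Z_q^p}\Big\{\prod_{j=1}^pB_{a_j}(x_j)\Big\}\sum_{j=1}^p\rho_j(\boldsymbol a)\psi_{ja_j}.$$

We check that this has the form required in (8). Since $\deg R<t$ and the $e_{jj'}$ are binary, $R(k_j)$ is a linear combination, with bounded coefficients, of the products $\prod_{j'\in J\setminus\{j\}}e_{jj'}$ with $j\in J$ and $|J|\le t$. Summing out the other coordinates by $\sum_aB_a=1$ gives $F_{\boldsymbol x}=\sum_\phi\phi(\boldsymbol x)U_\phi$. At most $Cq(2M\Delta)^{t-1}$ of the $U_\phi$ are nonzero, and each has squared norm at most $C/q$. Therefore
$$\varsigma^{-2}\sum_\phi\|U_\phi\|^2\le r\,q^{-c_0/2+o(1)}=o(r). \tag{9}$$

If all the $\rho_j$ were identically one, the integral in (8) would equal $p\omega_q$. Since $R(1)=1$, the proportion of $\boldsymbol a$ for which some $\rho_j(\boldsymbol a)\ne1$ is at most $CM(|\mathcal C_0|+\Delta)/q=o(1)$. The $\rho_j$ and $\psi_a$ are uniformly bounded, and each product of $p$ B-splines integrates to $q^{-p}$. Thus
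$$\int F_{\boldsymbol x}(\boldsymbol x)\,d\boldsymbol x=p\omega+o(1). \tag{10}$$

**Step 4: few rows have $k_j>h$.** An interior point determines its cells, and hence its values of $k_j$ and $\rho_j$. We claim that, with probability tending to one, at most $s/M$ interior rows have $\max_jk_j>h$. The claim is simultaneous over all rotations and all graphs of maximum degree at most $\Delta$.

There is nothing to prove if $h=p$. Otherwise $\kappa<h$ by (C3). Fix a rotation and a graph. By independence of the coordinates, a row is interior with $\max_jk_j>h$ with probability at most $C(M\Delta/q)^h$. The number of such rows is binomial, with mean at most
$$s\,q^{\kappa-h+o(1)}\le s/(e^2M)$$
for large $q$. It exceeds $s/M$ with probability at most $e^{-s/M}$.

There are at most $q(pq+1)^{pq\Delta}=\exp(q^{1+o(1)})$ choices of rotation and graph, whereas $s\ge q^{1+c_0}$ for large $q$. A union bound proves the claim. We work on this event from now on.

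**Step 5: the contribution of one row.** For every $\boldsymbol x$, convexity gives $\|F_{\boldsymbol x}\|^2\le C/q$. The rows excluded in Steps 2 and 4 thus contribute $o(s/q)$ to $\sum_i\|P_{S_i}F_{\boldsymbol x_i}\|^2$. Rows with $S_i=\emptyset$ contribute zero.

For each remaining row,
$$F_{\boldsymbol x_i}=\sum_j\rho_j\Psi_{j,x_{ij}},\qquad\rho_j^2\le G/k_j.$$
If $|S_i|>p$, then $\|F_{\boldsymbol x_i}\|^2\le pG\omega_q/q\le G|S_i|\omega_q/q$.

Suppose instead that $|S_i|\le p$, and let $J=\{j:c_j\in H(S_i)\setminus\mathcal C_0\}$. For $j\notin J$, either $\rho_j=0$ or $\|P_{S_i}\Psi_{j,x_{ij}}\|\le(Mq)^{-1/2}$. By Lemma 2, we can assign each $j\in J$ to some $l\in S_i$ with $c_j\in Q_l$.

If $k$ indices are assigned to the same $l$, their cells form a clique, so each has $k_j\ge k$. Their values of $\rho_j^2$ therefore sum to at most $G$. It follows that $\sum_{j\in J}\rho_j^2\le G|S_i|$.

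In both cases, orthogonality gives
$$\|P_{S_i}F_{\boldsymbol x_i}\|\le\sqrt{G|S_i|\omega_q/q}+C/\sqrt{Mq}.$$
Squaring, summing over the rows, and using $s/q=pr$, we obtain
$$\sum_i\|P_{S_i}F_{\boldsymbol x_i}\|^2\le\{1+o(1)\}G\omega pr. \tag{11}$$
Substituting (9)–(11) into (8) yields $\mathcal B\ge\{1-o(1)\}\sigma^2\omega p/(rG)$ on the event of Step 4, uniformly in $\mathbf Z$. Taking expectations completes the proof. ∎

### A.4. Proof of Theorem 2

Fix $K$. Each of the $O(q)$ selections needs $O(r)$ rows. The expected number available is at least $\lfloor n/2^p\rfloor(q\log q)^{-h}$. Its ratio to $r$ diverges because $\kappa>h-1$. By Chernoff's bound, the algorithm runs out of rows with probability $O(qe^{-r})=o(1/r)$, and its loss is then at most one.

It therefore suffices to bound the risk when each batch is extended to an infinite independent sample. Rows selected from disjoint regions, or from different batches, are then independent and uniform on their regions.

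Put $v_{jb}=\mathbb E\{f(\boldsymbol x)\mid x_j\in V_b\}$, so that $\mathcal T\boldsymbol v=\Pi f$. Let $\boldsymbol\xi=\widehat{\boldsymbol v}-\boldsymbol v$. For fixed $j$, the $\xi_{jb}$ are independent and centered, with variance at most $(\sigma^2+1)/r_0$. By Lemma 1(b), the function $g=f-\widehat f_0\in\mathcal M_t$ satisfies
$$\sup_{\boldsymbol x}\mathbb E\,g(\boldsymbol x)^2\le2\tau^2+C/r_0=o(1). \tag{12}$$

Condition on the pilot, and let $b$ belong to the group $I$. Let $g_J^{jb}$ be the mean of $g_J$ when the coordinates are independent, $x_j$ is uniform on $V_b$, and the others are uniform on $\bigcup_{a\in I}V_a$. In batch $A$, the component $g_J$ has mean zero unless $J\subseteq A$. The balanced selection in Step 4 of the algorithm therefore gives
$$\mathbb E(u^{(k)}_{jb}\mid\text{pilot})=\sum_J\mathbb P(J\subseteq A)\,g_J^{jb},$$
where $A$ is a uniformly random $k$-subset containing $j$.

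The terms with $j\notin J$ are constant over $b\in I$, so they vanish when the group mean is subtracted. For $j\in J$, the probability is (3). By (5), the weights $\gamma_k$ remove all these terms except $J=\{j\}$, which receives weight one. Moreover, $g_{\{j\}}^{jb}$ equals $-\xi_{jb}$ plus a quantity that does not depend on $b$. Writing $\boldsymbol\zeta=\boldsymbol u-\mathbb E(\boldsymbol u\mid\text{pilot})$, we conclude that
$$\widehat f_K-\Pi f=\mathcal T\boldsymbol\zeta-\mathcal T\bar{\boldsymbol\zeta}+\mathcal T\bar{\boldsymbol\xi}.$$

For fixed $j$, the averages $u^{(k)}_{jb}$ use disjoint sets of $\{1+o(1)\}n_k$ rows. Hence the $\zeta_{jb}$ are centered and uncorrelated over $b$. By (12) and (5),
$$\mathbb E\zeta_{jb}^2\le\{\sigma^2+o(1)\}\sum_{k:\gamma_k\ne0}\frac{\gamma_k^2}{n_k}=\frac{\sigma^2+o(1)}{(1-\eta)rG}.$$
Every array $\boldsymbol z$ satisfies $\|\mathcal T\boldsymbol z\|^2\le\sum_j\|\sum_bz_{jb}L_b\|^2$. Lemma 1(b) now gives
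$$\mathbb E\|\mathcal T\boldsymbol\zeta\|^2\le\frac{\sigma^2\omega p+o(1)}{(1-\eta)rG},\qquad\mathbb E\|\mathcal T\bar{\boldsymbol\zeta}\|^2\le\frac C{rK},\qquad\mathbb E\|\mathcal T\bar{\boldsymbol\xi}\|^2\le\frac C{r\sqrt K}.$$
Minkowski's inequality proves the first assertion. If $m/d\to\infty$, every fixed $K$ is eventually admissible. Letting $K\to\infty$ after $q\to\infty$ and applying Theorem 1 proves the second. ∎

### A.5. Proof of Proposition 1

Part (a) follows directly from (4). Put $N=2t-1$. The function $P(z)=\sin(N\arcsin z)$ is an odd polynomial of degree $N$, bounded by one on $[-1,1]$. For real $h'\ge h$ with $P(1/\sqrt{h'})\ne0$, the polynomial
$$R(k)=\frac{P(\sqrt{k/h'})}{\sqrt k\,P(1/\sqrt{h'})}$$
is feasible in (4).

Let $\vartheta=N\arcsin(h^{-1/2})\ge N/\sqrt h$. If $\vartheta\ge\pi/2$, choose $h'$ with $P(1/\sqrt{h'})=1$ to get $G=1$. Otherwise, take $h'=h$ to get $G\le\sin^{-2}\vartheta\le1+\vartheta^{-2}$. This proves (c) and the upper bound in (b).

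For the lower bound we use a standard argument on polynomials bounded at the integers (see Nisan and Szegedy 1994). Let $R$ be optimal, $Q(z)=zR(z)^2$, and $D=\max_{[0,h]}|Q'|$. Since $Q(0)=0$ and $Q(1)=1$, we have $D\ge1$. Also $0\le Q\le G+D/2$ on $[0,h]$. Markov's inequality bounds $D$ by $N^2/h$ times the range of $Q$ on this interval. Hence $G\ge D(h/N^2-1/2)$, which gives (b).

For (d), write $R(k)=1-\lambda(k-1)$. The choice $\lambda=1-2^{-1/2}$ gives $kR(k)^2\le1$ for $k\le5$. Conversely, $2R(2)^2\le1$ forces $\lambda\ge1-2^{-1/2}$. Then $R(6)<-0.46$, so $6R(6)^2>1$. ∎

### A.6. Proof of Theorem 3

We use the matrix Bernstein inequality (Tropp 2012, Theorem 1.6). Let $\mathbf Y_i$ be independent centered $q\times q$ matrices with $\|\mathbf Y_i\|_2\le L$. If $\sum_i\mathbb E\mathbf Y_i\mathbf Y_i^\top$ and $\sum_i\mathbb E\mathbf Y_i^\top\mathbf Y_i$ both have spectral norm at most $v$, then
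$$\mathbb P\Big(\Big\|\sum_i\mathbf Y_i\Big\|_2\ge z\Big)\le2q\exp\Big(-\frac{z^2/2}{v+Lz/3}\Big). \tag{13}$$

**The selected rows.** Put $\delta_j=(2r/n)^{1/|A_j|}$. By (C3), $q\delta_j\to0$. Let $\Omega_{ja}$ be the region where all coordinates in $A_j$ are within $\delta_j/2$ of $a/q$. Its probability is $2r/n$. Except with probability at most $de^{-r/4}$, every such region contains at least $r$ rows.

On this event, the nonzero entries of $\mathbf Z=\mathbf X^*/B(0)$ lie in $[1-o(1),1]$. Columns with the same $j$ have disjoint supports.

**The sketched equations.** Define operators from $\mathcal M_1$ to $\mathbb R^d$ by
$$(\mathcal Ng)_{ja}=\frac1{r\sqrt q}\sum_iZ_{i,ja}\,g(\boldsymbol x_i),\qquad(\mathcal N_0g)_{ja}=\frac1{\sqrt q}\Big\{g_\emptyset+\sum_{j'\in A_j}g_{\{j'\}}(a/q)\Big\}.$$
In B-spline coordinates, $\sqrt q(\mathcal N-\mathcal N_0)$ consists of $q\times q$ blocks indexed by $(j,j')$. If $j'\in A_j$, the block is cyclically banded with entries $o(1)$.

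If $j'\notin A_j$, then up to entries $o(1/q)$ the block equals
$$\frac1r\sum_{a,i}Z_{i,ja}\,\boldsymbol e_a\{\boldsymbol B(x_{ij'})-q^{-1}\mathbf 1\}^\top,$$
where $\boldsymbol B=(B_b)_b$ and $\boldsymbol e_a$ is a standard basis vector. Condition on the coordinates in $A_j$, with each $\Omega_{ja}$ containing at least $r$ rows. This is then a sum of $rq$ independent centered matrices. Since $\|\boldsymbol B-q^{-1}\mathbf 1\|\le1$ and $\mathbb E\boldsymbol B\boldsymbol B^\top\preceq\mathbf I/q$, inequality (13) applies with $L=v=1/r$.

Take $z=r^{-1/4}$, and let $\mathcal E$ be the event that every region contains at least $r$ rows and all these sums have norm at most $z$. Then $\mathbb P(\mathcal E^c)\le de^{-r/4}+2p^2qe^{-\sqrt r/3}=o(1/r)$. By Lemma 1(a), $\|\mathcal N-\mathcal N_0\|_2=o(1)$ on $\mathcal E$.

The operator $\mathcal N_0$ splits orthogonally over the constants and the frequencies $\theta\ne0$. On the constants its singular value is $\sqrt p$. At frequency $\theta$ it acts, in orthonormal coordinates, as $\mathbf W/\|E_\theta\|$. Its singular values are thus bounded away from zero, and $\|\mathcal N_0^+\|_F^2=1/p+q\omega_q\|\mathbf W^{-1}\|_F^2$. By Weyl's inequality, on $\mathcal E$ the operator $\mathcal N$ is injective, with
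$$\|\mathcal N^+\|_2\le C,\qquad\|\mathcal N^+\|_F^2=\{1+o(1)\}q\omega\|\mathbf W^{-1}\|_F^2. \tag{14}$$
Equation (2) solves the sketched equations by least squares. Hence, with $e_i=(f-\Pi f)(\boldsymbol x_i)$,
$$\widetilde f_{\mathbf W}-\Pi f=\frac1{r\sqrt q}\mathcal N^+\mathbf Z^\top(\boldsymbol\varepsilon+\boldsymbol e)\qquad\text{on }\mathcal E.$$

**Variance.** Put $\mathbf D=\mathbf Z^\top\mathbf Z/r-\mathbf I$ and $\Omega_j=\bigcup_a\Omega_{ja}$. For $j\ne j'$, invertibility of $\mathbf W$ gives $A_j\ne A_{j'}$. One of the two regions therefore restricts a coordinate that the other leaves free, so
$$\mathbb P(\boldsymbol x\in\Omega_j\cap\Omega_{j'})\le(2rq/n)\,q\max_l\delta_l=o(rq/n).$$
On $\mathcal E$, the diagonal entries of $\mathbf D$ are $o(1)$. The off-diagonal entries lie in $[0,1]$, and their sum is at most $r^{-1}\sum_{j\ne j'}\sum_i1\{\boldsymbol x_i\in\Omega_j\cap\Omega_{j'}\}$. Thus $\mathbb E(\|\mathbf D\|_F^21_{\mathcal E})=o(q)$.

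Given the covariates, the noise contributes
$$\frac{\sigma^2}{rq}\big\{\|\mathcal N^+\|_F^2+O(\sqrt q\,\|\mathbf D\|_F)\big\}$$
to the risk. By (14), its expectation on $\mathcal E$ is the asserted leading term.

**Bias.** If $f\in\mathcal F_1$, then $\boldsymbol e=\mathbf 0$. If $\mathbf W=\mathbf I$, column $(j,a)$ of $\mathbf Z$ depends only on covariate $j$. Given that covariate, the $e_i$ are independent, centered, and bounded by $\tau$. Hence $\mathbb E\|\mathbf Z^\top\boldsymbol e\|^2\le dr\tau^2$, and by (14) the bias contributes at most $C\tau^2/r=o(1/r)$. Finally, the loss on $\mathcal E^c$ is at most one. ∎

## References

Cortez, M., Eichhorn, M., and Yu, C. L. (2022), "Staggered Rollout Designs Enable Causal Inference Under Interference Without Network Knowledge," in *Advances in Neural Information Processing Systems* (Vol. 35).

Elfving, G. (1952), "Optimum Allocation in Linear Regression Theory," *The Annals of Mathematical Statistics*, 23, 255–262.

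Harwit, M., and Sloane, N. J. A. (1979), *Hadamard Transform Optics*, New York: Academic Press.

Hoel, P. G., and Levine, A. (1964), "Optimal Spacing and Weighting in Polynomial Prediction," *The Annals of Mathematical Statistics*, 35, 1553–1560.

Hotelling, H. (1944), "Some Improvements in Weighing and Other Experimental Techniques," *The Annals of Mathematical Statistics*, 15, 297–306.

Katz, J., and Trevisan, L. (2000), "On the Efficiency of Local Decoding Procedures for Error-Correcting Codes," in *Proceedings of the 32nd ACM Symposium on Theory of Computing*, pp. 80–86.

Li, M., Yu, J., Li, T., and Meng, C. (2024), "Core-Elements for Large-Scale Least Squares Estimation," *Statistics and Computing*, 34; arXiv:2206.10240.

Li, M., Zhang, J., and Meng, C. (2024), "Nonparametric Additive Models for Billion Observations," *Journal of Computational and Graphical Statistics*, DOI: 10.1080/10618600.2024.2319684.

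Nisan, N., and Szegedy, M. (1994), "On the Degree of Boolean Functions as Real Polynomials," *Computational Complexity*, 4, 301–313.

Pilanci, M., and Wainwright, M. J. (2016), "Iterative Hessian Sketch: Fast and Accurate Solution Approximation for Constrained Least-Squares," *Journal of Machine Learning Research*, 17.

Raskutti, G., and Mahoney, M. W. (2016), "A Statistical Perspective on Randomized Sketching for Ordinary Least-Squares," *Journal of Machine Learning Research*, 17.

Schoenberg, I. J. (1973), *Cardinal Spline Interpolation*, Philadelphia, PA: SIAM.

Tropp, J. A. (2012), "User-Friendly Tail Bounds for Sums of Random Matrices," *Foundations of Computational Mathematics*, 12, 389–434.

Wang, H., Yang, M., and Stufken, J. (2019), "Information-Based Optimal Subdata Selection for Big Data Linear Regression," *Journal of the American Statistical Association*, 114, 393–405.

Xue, D., Li, M., Zhang, J., and Meng, C. (2025), "Core-Elements Subsampling for Alternating Least Squares," arXiv:2509.18024.

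Zhang, Y., Wang, L., Zhang, X., and Wang, H. (2023), "Independence-Encouraging Subsampling for Nonparametric Additive Models," arXiv:2302.13441.
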